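# The Price of an Invisible Jammer in Multi-Channel Cognitive Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive radio accesses $k$ of $K$ independent stochastic channels in each of $n$ timeslots, and a jammer who sees the choice silences up to $j$ of them. We ask what the radio loses when it cannot tell a jammed channel from one occupied by a primary user. Regret is measured against the gain that could be guaranteed with known channel statistics. If the jammed channels are revealed, the regret is $\tilde O(\sqrt{kKn})$. If they are hidden, we give an algorithm with regret $Kn^{j/(j+1)}$, up to logarithms and a fixed polynomial in $k$. We prove a matching lower bound for horizons up to exponential in $k/j$. Hence $\mathrm{poly}(K)\,\tilde O(\sqrt n)$ regret is possible against one hidden jammed channel and impossible against two. If the jammer also senses which channels are idle, jamming one channel already makes the long-horizon minimax regret $\tilde\Theta\big(\sqrt{k\binom Kk n}\big)$.

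**Index Terms.** Cognitive radio, reactive jamming, combinatorial semi-bandits, minimax regret.

## I. Introduction

A secondary user (SU) that accesses $k$ of $K$ channels has $N=\binom Kk$ strategies. It can learn quickly because an observation of one channel is informative about every strategy containing that channel.

Zhou, Hu, Jiang and Wu [1] build their energy-efficient access scheme on this information sharing. Two features of their model motivate our question. First, in their mixed adversarial and stochastic regime, the jammer attacks a given number of the *currently chosen* channels. Second, their detector records the same zero gain for a busy channel and for an attacked one. If such a jammer adapts its targets to the chosen strategy, a channel can look good in one strategy and bad in another, and the SU cannot see why. Does information sharing survive?

Averages of single channels are biased by the jammer, and the bias need not decay with time. However, among any $j+1$ chosen channels at least one is untouched, so correlations of order $j+1$ obey an identity that a jammer unaware of the current channel states cannot break. We show that the cost of measuring these correlations determines the regret. Our contributions are as follows.

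*1)* Against a hidden jammer that does not see the current channel states, we obtain regret $O(j^4k^5Kn^{j/(j+1)}\ln^2(Kn))$. The best earlier guarantee that we know for this setting is $O(k\sqrt{Nn})$.

*2)* We prove a lower bound $\Omega(Kn^{j/(j+1)})$ over an explicit range of horizons. Thus the exponents of both $K$ and $n$ are optimal, for every $j$.

*3)* We show that a jammer that senses the channel states can make all suboptimal strategies produce the same observation law, by destroying one packet per slot. It is then nearly optimal to treat the $N$ strategies as unrelated arms.

Section II reviews earlier work and Section III gives the model. Section IV describes the algorithm. The results are stated in Section V and proved in Sections VI and VII. Section VIII concludes.

## II. Related Works

Combinatorial semi-bandits have regret $\tilde O(\sqrt{kKn})$ in the stochastic case [2] and in the adversarial case [3], and one algorithm can serve both [4]. In these models the gain of a channel does not depend on which other channels are currently chosen. Corruption-robust bounds [5], [6] grow with the total corruption, which here can be linear in $n$. Sawant et al. [7] compare distinguishable and indistinguishable jammers. Their users sense primary activity separately, and the ambiguity is between jammers and other SUs.

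Our benchmark is the pure-strategy maximin regret of Ito et al. [8], who also compare observed and unobserved opponents. Regard a map from strategies to attacks as one action of the opponent. Their Theorem 1 then gives the bound $O(k\sqrt{Nn})$ quoted above. Their bilinear results do not directly help, since the jammer moves second. Our model is also an instance of the imprecise bandits of Kosoy [9] and the robust decision making of Appel and Kosoy [10]. The latter bounds regret by a complexity coefficient that must be evaluated for each model class, and we know of no evaluation for this one.

The closest lower bounds are those of Chen, Han and Wang [11]. For adversarial subset bandits with scalar feedback, they show that the degree of a nonlinear reward function determines the exponent of $K$, while the exponent of $n$ stays $1/2$. Here the gains are additive, every chosen channel is observed, and the jamming budget determines the exponent of $n$.

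Several of our tools are known. Optimistic elimination with low-rank tests follows Jiang et al. [12], and we count tests by the determinant argument behind barycentric spanners [13]. The lower bounds use moment matching and the change of measure of [14]. The main new steps are the polynomial certificate of Lemmas 3 and 4 and the two jamming strategies of Section VII.

## III. Problem Formulation

### A. Communication Model

Fix $1\le j<k<K$ and $n\ge2$, all known to the SU. Put
$$h=j+1,\qquad \Lambda=\ln(2Kn).$$
The gains $X_t(f)\in[0,1]$ are independent over slots $t$ and channels $f$. The law of $X_t(f)$ depends only on $f$ and has unknown mean $\mu_f$. As in [1], a gain may be read as a normalized energy efficiency. We impose no power budget.

In slot $t$ the SU selects a $k$-set $S_t\subset[K]$. The jammer then selects $J_t\subset S_t$ with $|J_t|\le j$. It may randomize, and it knows the channel laws, the algorithm and the entire past. The SU observes
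$$Y_t(f)=X_t(f)\mathbf 1\{f\notin J_t\},\qquad f\in S_t,$$
and earns $g_t=\sum_{f\in S_t}Y_t(f)$.

For a vector $x$ we write $x^C=\prod_{f\in C}x_f$, and $x_{(i)}$ for its $i$th largest entry.

### B. The Three Regimes of Jamming

*1) Overt Regime:* The jammer does not see $X_t$, and $J_t$ is revealed after the slot.

*2) Covert Regime:* The jammer does not see $X_t$, and $J_t$ is never revealed.

*3) Sensing Regime:* The gains are Bernoulli (idle or busy). The jammer sees $X_t$ on $S_t$ before choosing $J_t$, and $J_t$ is never revealed.

### C. Regret

An SU that knows $\mu$ plays a set $S^*$ of $k$ best channels. In the first two regimes, the largest expected gain per slot that it can guarantee is
$$V=V(\mu)=\sum_{i=j+1}^k\mu_{(i)}.$$
In the sensing regime it is $V=\mathbb E\big(\sum_{f\in S^*}X_t(f)-j\big)_+$. The regret is
$$R(n)=nV-\mathbb E\sum_{t=1}^n g_t .$$

## IV. The Optimistic Moment Fitting Algorithm

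In the covert regime, every $h$-set $A\subset S_t$ contains an unjammed channel. By independence,
$$\mathbb E\prod_{f\in A}(\mu_f-Y_t(f))=0$$
whatever the jammer does. The algorithm therefore records mixed moments of order at most $h$, and keeps the mean vectors that can explain them.

It runs in stages indexed by a scale $v\le1/4$. Within a stage, write $\bar x=\max\{x,v\}$. A *block* is an interval $I$ of slots in which a single strategy $S$ is played. With $L=2h\Lambda$, define
$$\hat M_I(C)=\frac1{|I|}\sum_{t\in I}Y_t^C,\qquad \delta_I=3\sqrt{\frac{L}{|I|v^h}} .$$
A vector $\theta\in[0,1]^K$ *fits* $I$ if there is a probability law $\pi$ on $\{J\subset S:|J|\le j\}$ such that
$$\big|\hat M_I(C)-\theta^C\pi(J\cap C=\emptyset)\big|\le\delta_I\,\bar\theta^C\quad\text{for all }C\subset S,\ |C|\le h. \tag{1}$$

Let $c_0$ be a sufficiently large absolute constant, and set
$$w=\frac1{32j^2k},\quad \gamma=\frac{w}{12j},\quad u=c_0j^4k^4\Lambda^2Kn^{-1/h},\quad b=kL(40k)^{2h}u^{-j}.$$

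**Algorithm 1: Optimistic Moment Fitting (OMF)**

For $v=\frac14,\frac18,\dots$, as long as $v\ge u$, run the following stage.

1. Set $\Theta=\{\theta\in[0,1]^K:V(\theta)\le4kv\}$.
2. *Survey.* For each $h$-set $A\subset[K]$, play a strategy containing $A$ for $\lceil 9L(4/\gamma)^{2h}v^{-h}\rceil$ slots. Delete from $\Theta$ the vectors that do not fit this block.
3. *Episodes.* While some $\theta\in\Theta$ has $V(\theta)>2kv$:
   - Choose $\theta$ maximizing $V$ over the compact set $\Theta$.
   - Play $k$ best channels of $\theta$ until the current block $I$ satisfies $\sum_{t\in I}(V(\theta)-ku-g_t)\ge b$.
   - Delete from $\Theta$ the vectors that do not fit $I$.

After the last stage, play arbitrarily. In all cases, stop after slot $n$.

## V. Performance Results in Different Regimes

### A. Overt Regime

The first result is a baseline. It is a routine adaptation of the optimistic algorithms in [2], [8].

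**Theorem 1.** In the overt regime there is an algorithm with $R(n)\le6\sqrt{kKn\Lambda}+k$.

### B. Covert Regime

**Theorem 2.** In the covert regime, for all channel laws and every jammer, OMF satisfies
$$R(n)\le 6c_0\,j^4k^5\Lambda^2\;K\,n^{j/(j+1)} .$$

**Theorem 3.** Let $k\ge4j$ and
$$4n\le\Big(\frac{K}{11jk}\Big)^{k/(4j)}. \tag{2}$$
For every algorithm there are Bernoulli channels and a memoryless covert jammer such that
$$R(n)\ge\min\Big\{\frac{jn}4,\ \frac{Kn^{j/(j+1)}}{2800}\Big\}.$$

**Corollary 4.** Fix integers $j\ge1$, $D\ge j+1$ and $k\ge4j(D+1)$. As $K\to\infty$, uniformly over $K^{j+1}\le n\le K^D$, the minimax regret in the covert regime is $Kn^{j/(j+1)}$ up to a factor $O(\ln^2K)$. Consequently, for fixed $j$, no bound $O(K^an^\alpha)$ with constants $a$ and $\alpha<j/(j+1)$ can hold for all $k,K,n$.

Indeed, (2) holds in this range for large $K$. For the last claim, take $n=K^D$ with $D$ so large that $1+Dj/(j+1)>a+D\alpha$.

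### C. Sensing Regime

**Theorem 5.** In the sensing regime there is an algorithm with $R(n)\le\sqrt{kNn\Lambda}+k(N+1)$.

**Theorem 6.** Let $k\ge2j$. For every algorithm there are Bernoulli channels and a memoryless sensing jammer such that
$$R(n)\ge\frac1{200}\min\Big\{\frac n{k^2},\ \sqrt{kNn}\Big\}.$$

For $n\ge k^5N$ these bounds agree up to $O(\sqrt\Lambda)$, even when $j=1$. The algorithm of Theorem 5 uses only the totals $g_t$, so per-channel feedback has almost no worst-case value in this regime.

### D. Further Discussions

*1) The horizon:* Some restriction like (2) is necessary, because the bound $O(k\sqrt{Nn})$ eventually takes over when $j\ge2$. We do not determine the transition between the two rates. The instances of Theorem 3 describe a congested spectrum, with idle probabilities of order $\min\{1,Kn^{-1/h}/j\}$.

*2) Policy regret:* In both lower bounds, the best fixed strategy earns exactly $V$ per slot against the constructed jammer. They are therefore also lower bounds on policy regret [15]. In particular, a bound of the form $\mathrm{poly}(K)\,n^{2/3}$, as stated in [1, Theorem 11], cannot cover jammers whose targets depend on the current strategy.

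*3) Implementation:* OMF optimizes over a nonconvex set, and we claim no polynomial running time. We have not optimized the factor $j^4k^5$.

## VI. Proofs of the Upper Bounds

### A. The Overt Regime

*Proof of Theorem 1.* Let $T_f$ count the past unjammed observations of channel $f$, and let $\hat\mu_f$ be their mean. Set $U_f=\min\{1,\hat\mu_f+\sqrt{\Lambda/T_f}\}$, with $U_f=1$ if $T_f=0$. Play $k$ channels with the largest $U_f$.

The jammer does not see $X_t$, so the unjammed observations of each channel are i.i.d. By Hoeffding's inequality, with probability at least $1-1/n$ we always have $0\le U_f-\mu_f\le2\sqrt{\Lambda/\max\{T_f,1\}}$. On this event,
$$V(\mu)\le V(U)\le\sum_{f\in S_t\setminus J_t}U_f .$$
The conditional regrets of the slots thus sum to at most $6\sqrt\Lambda\sum_f\sqrt{T_f}\le6\sqrt{kKn\Lambda}$, where $T_f$ now denotes the final count. The failure event adds at most $k$. ∎

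### B. The Covert Regime

Each episode costs about $b$, beyond an allowance of $ku$ per slot. The main task is therefore to count episodes. We show that the survey leaves few clusters of candidates, and that every episode except the last in its cluster violates an identity involving only $h$ channels.

**Lemma 1.** With probability at least $1-1/n$, we have $\mu\in\Theta$ throughout every stage.

*Proof.* We use Bernstein's inequality for martingales [16]. For $\tau$ martingale differences bounded by $1$ in absolute value, each with conditional variance at most $\sigma^2$, the sum has absolute value at most $\sqrt{2\tau\sigma^2L}+2L/3$ with probability at least $1-2e^{-L}$.

Apply it to $\mathbf 1\{C\subset S_t\setminus J_t\}(X_t^C-\mu^C)$ with $\sigma^2=\mu^C$, for every interval of slots and every $C$ with $|C|\le h$. There are at most $(2Kn)^h$ such pairs, so all the bounds hold with probability at least $1-1/n$.

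Every completed block has $|I|v^h\ge L$. This is clear for survey blocks. For episodes it follows from $b\le4kv|I|$ and $v\ge u$. Since $\bar\mu^C\ge\max\{\mu^C,v^h\}$,
$$\sqrt{2\mu^CL/|I|}+2L/(3|I|)\le\delta_I\bar\mu^C .$$
Thus $\mu$ fits $I$, with $\pi$ the empirical law of $(J_t)_{t\in I}$.

Finally, $V(\mu)\le k$ at the first stage. If a stage ends with $\mu\in\Theta$, then $V(\mu)\le2kv$, so $\mu$ belongs to the initial set of the next stage. ∎

Lemmas 2–5 are deterministic and concern one stage. For a block $I$ with strategy $S$ and an $h$-set $A\subset S$, define
$$Q_I(A,\theta)=\frac1{|I|}\sum_{t\in I}\prod_{f\in A}\frac{\theta_f-Y_t(f)}{\bar\theta_f}=\sum_{C\subset A}(-1)^{|C|}\frac{\theta^{A\setminus C}}{\bar\theta^A}\hat M_I(C).$$
Given a second vector $\xi$, put
$$z_f(J)=\frac{\theta_f-\xi_f\mathbf 1\{f\notin J\}}{\bar\theta_f}. \tag{3}$$
If $\xi$ fits $I$ with law $\pi$, substituting (1) gives
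$$\big|Q_I(A,\theta)-\mathbb E_\pi z^A\big|\le\delta_I\prod_{f\in A}\big(1+\bar\xi_f/\bar\theta_f\big). \tag{4}$$
For $\xi=\theta$ we have $z^A(J)=0$, because $A\not\subset J$. Hence
$$\theta\text{ fits }I\quad\Longrightarrow\quad|Q_I(A,\theta)|\le2^h\delta_I. \tag{5}$$

**Lemma 2.** The vectors surviving the survey can be divided into at most $(36K\Lambda^2/w^2)^j$ cells such that any $\theta,\xi$ in the same cell satisfy
$$|\theta_f-\xi_f|\le2w\bar\theta_f\quad\text{and}\quad\bar\xi_f\le2\bar\theta_f\qquad\text{for all }f. \tag{6}$$

*Proof.* Let $\ell(x)=\int_0^x ds/\max\{s,v\}$. Since $v\ge u\ge n^{-1/h}$, we have $0\le\ell\le\Lambda$ on $[0,1]$. We first claim that any two survivors $\theta,\xi$ satisfy
$$\#\{f:\ell(\theta_f)-\ell(\xi_f)>2\gamma\}\le j. \tag{7}$$

Each $f$ counted in (7) has $\theta_f-\xi_f>\gamma\bar\theta_f$. Otherwise $\max\{s,v\}\ge\bar\theta_f/2$ on $[\xi_f,\theta_f]$, and the integral over this interval is at most $2\gamma$. So for such $f$ we have $z_f(J)>\gamma$ for every $J$, and $\bar\xi_f\le\bar\theta_f$.

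Suppose that an $h$-set $A$ consists of such channels. Its survey block has $\delta_I\le(\gamma/4)^h$. Then (4) and (5) give $\gamma^h<2\cdot2^h(\gamma/4)^h$, which is false. This proves (7).

Fix a survivor $\theta^0$, and put $e_f=\ell(\theta_f)-\ell(\theta_f^0)$. By (7), at most $2j$ of the $|e_f|$ exceed $2\gamma$. Assign to $\theta$ an index $i\in\{1,\dots,2j+1\}$ such that no $|e_f|$ lies in $(2i\gamma,2(i+1)\gamma]$. Assign to it also the set
$$F(\theta)=\{(f,+):e_f>2i\gamma\}\cup\{(f,-):e_f\ge-2i\gamma\}.$$

Consider the survivors with a given index $i$. If $(f,+)$ or $(f,-)$ lies in $F(\theta)\setminus F(\xi)$, the empty interval forces $\ell(\theta_f)-\ell(\xi_f)>2\gamma$. A set shattered by the family $\{F(\theta)\}$ cannot contain both $(f,+)$ and $(f,-)$, since membership of the first implies membership of the second. By (7), it therefore has at most $j$ elements. Sauer's lemma [17] bounds the size of the family by $\sum_{r\le j}\binom{2K}r\le(3K)^j$.

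Define a cell by specifying $i$, $F(\theta)$, and $\lfloor\ell(\theta_f)/w\rfloor$ for the at most $2j$ channels with $|e_f|>2i\gamma$. The number of cells is at most
$$(2j+1)(3K)^j(2\Lambda/w)^{2j}\le(36K\Lambda^2/w^2)^j.$$
Since $4i\gamma\le w$, two vectors in one cell have $|\ell(\theta_f)-\ell(\xi_f)|\le w$ for every $f$. This gives $\bar\xi_f\le e^w\bar\theta_f$ and $|\theta_f-\xi_f|\le w\max\{\bar\theta_f,\bar\xi_f\}$, which imply (6). ∎

**Lemma 3.** Let $B$ be a finite set with $|B|\ge h$, and let real numbers $d_f$ satisfy $\sum_{f\in B}|d_f|\le\kappa:=1/(16j^2)$. For $J\subset B$, let $z_f(J)=1$ if $f\in J$ and $z_f(J)=d_f$ otherwise. There are homogeneous multilinear polynomials $\varphi_B$ and $\psi_B$ in $z$, of degrees $j$ and $h$ respectively, with coefficients in $[-3,3]$, such that:

(a) $\varphi_B(J)=1$ if $|J|=j$, and $|\varphi_B(J)|\le1/4$ if $|J|<j$;

(b) $\sum_{f\in B}z_f(J)-j\le\psi_B(J)-\frac78(j-|J|)$ if $|J|\le j$.

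*Proof.* Let $p\in\{j,h\}$. We first find coefficients $c_C$ such that
$$\sum_{|C|=j}c_Cz^C(J)=1\ \text{ whenever }|J|=p,\qquad|c_C|\le3\Big/\binom pj. \tag{8}$$

Put $\rho_f=d_f/(1-d_f)$ and $r=\sum_f|\rho_f|\le1/(8j^2)$. We have
$$\mathbf 1\{f\in J\}=z_f\mathbf 1\{f\in J\}=(1+\rho_f)z_f-\rho_f .$$
Multiply $z^C$ by $p=\sum_f\mathbf 1\{f\in J\}$. This yields the following identity between functions on the $p$-subsets of $B$:
$$\Big(p-|C|-\sum_{f\in C}\rho_f+\sum_{f\notin C}\rho_f\Big)z^C=\sum_{f\notin C}(1+\rho_f)z^{C\cup\{f\}}-\sum_{f\in C}\rho_fz^{C\setminus\{f\}} .$$

Let $\mathcal L$ be any linear functional on these functions. Put $m_i=\binom pi^{-1}\sum_{|C|=i}|\mathcal Lz^C|$ and $m_{-1}=0$. For $0\le i<j$, apply $\mathcal L$ to the identity, take absolute values and sum over $|C|=i$. Dividing by $(p-i)\binom pi=(i+1)\binom p{i+1}$ gives
$$(1-r)m_i\le(1+r)m_{i+1}+\tfrac{rj}2\,m_{i-1}.$$
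If $m_{i-1}\le2m_i$, it follows that
$$m_i\le\frac{1+r}{1-2rj}\,m_{i+1}\le\Big(1+\frac1j\Big)m_{i+1}.$$
By induction this holds for all $i<j$, so $|\mathcal L1|=m_0\le3m_j$.

Now $3m_j$ is the maximum of $\mathcal L$ on the compact convex set $\{\sum_{|C|=j} c_Cz^C:|c_C|\le3/\binom pj\}$. No linear functional separates the constant function $1$ from this set, which proves (8).

Let $\varphi_B$ be the polynomial (8) for $p=j$. With the coefficients for $p=h$, define
$$\psi_B=\sum_{|C|=j}c_C\,z^C\sum_{f\notin C}z_f .$$
Each coefficient of $\psi_B$ is a sum of $h$ numbers of size at most $3/h$.

Suppose $|J|=|C|=j$. Then $|J\setminus C|=|C\setminus J|$, so
$$z^C(J)\sum_{f\notin C}z_f(J)=z^C(J)\Big(|C\setminus J|+\sum_{f\notin C\cup J}d_f\Big)=\sum_{f\notin J}d_f\,z^C(J\cup\{f\}).$$
By (8), $\psi_B(J)=\sum_{f\notin J}d_f=\sum_fz_f(J)-j$. This is (b) for $|J|=j$.

Suppose $|J|<j$. For $s\in\{j,h\}$,
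$$\sum_{|C|=s}|z^C(J)|\le\kappa^{s-|J|}(1+\kappa)^{|J|}.$$
Hence $|\varphi_B(J)|\le1/4$ and $|\psi_B(J)|\le1/16$. Together with $\sum_fz_f(J)\le|J|+1/16$, this proves the remaining claims. ∎

The next lemma bounds the shortfall in gain by a combination of the products $z^A$. The same coefficients work for every jamming pattern.

**Lemma 4.** Let $\theta,\xi$ satisfy (6), let $S$ be a set of $k$ best channels of $\theta$, and suppose $\lambda:=\theta_{(h)}\ge2v$. Put $\omega_f=\min\{1,\lambda/\bar\theta_f\}$ and define $z$ by (3). There are coefficients $|c_A|\le3\lambda$ such that, for all $J\subset S$ with $|J|\le j$,
$$V(\theta)-\sum_{f\in S\setminus J}\omega_f\xi_f\le\sum_{A\subset S,\,|A|=h}c_Az^A(J). \tag{9}$$

*Proof.* Let $H=\{f\in S:\theta_f\ge v\}$, and let $B_s=\{f\in H:\theta_f\ge s\}$ for $0<s\le\lambda$. Each of these sets has at least $h$ elements. Lemma 3 applies to each of them, with $J$ replaced by its intersection with the set, because $2wk=\kappa$.

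Since $V(\theta)=\sum_{f\in S}\omega_f\theta_f-j\lambda$, the left side of (9) equals
$$\sum_{f\in S}\min\{\bar\theta_f,\lambda\}z_f-j\lambda=\int_0^\lambda\Big(\sum_{f\in B_s}z_f-j\Big)ds+v\sum_{f\in S\setminus H}z_f .$$
For the right side of (9), take
$$\int_0^\lambda\psi_{B_s}\,ds+v\,\varphi_H\sum_{f\in S\setminus H}z_f .$$
The two terms involve different monomials, so all coefficients have size at most $3\lambda$.

Let $\sigma=j-|J\cap H|$. By Lemma 3(b), the left side minus the right side is at most
$$-\tfrac78\lambda\sigma+v(1-\varphi_H)\sum_{f\in S\setminus H}z_f .$$
If $\sigma=0$, then $\varphi_H=1$ and this expression vanishes. If $\sigma\ge1$, at most $\sigma$ channels of $S\setminus H$ are jammed, so $\sum_{f\in S\setminus H}|z_f|\le\sigma+1/16$. The second term is then at most $\frac\lambda2\cdot\frac54\cdot\frac{17}{16}\sigma<\frac78\lambda\sigma$. ∎

**Lemma 5.** The number of episodes in a stage is at most
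$$E:=(36K\Lambda^2/w^2)^j+3\Lambda(2K)^h .$$

*Proof.* For each cell, set aside the last episode whose vector lies in that cell. This accounts for the first term, and includes any episode cut short by the horizon.

Consider another episode $I$, with vector $\theta$, strategy $S$ and average gain $\hat g$. Some later episode uses a vector $\xi$ from the same cell. Since $\xi$ was not deleted, it fits $I$ with some law $\pi$. Also $2kv<V(\theta)\le4kv$, so $\lambda=\theta_{(h)}$ lies in $[2v,4kv]$. By (1) and (6),
$$\hat g\ge\sum_{f\in S}\omega_f\hat M_I(\{f\})\ge\mathbb E_\pi\sum_{f\in S\setminus J}\omega_f\xi_f-2k\lambda\delta_I .$$
Average (9) over $\pi$ and apply (4). This gives
$$V(\theta)-\hat g\le2k\lambda\delta_I+3\lambda k^h\Big(\max_A|Q_I(A,\theta)|+3^h\delta_I\Big).$$
The stopping rule and the inequality $u^{1-j}\ge v^{1-j}$ give
$$V(\theta)-\hat g\ge ku+\frac b{|I|}\ge2\sqrt{\frac{kub}{|I|}}\ge\frac23kv(40k)^h\delta_I\ge\frac\lambda6(40k)^h\delta_I .$$
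For $h\ge2$ we have $40^h/18-3^h-1\ge8^h$. Hence some $h$-set $A\subset S$ satisfies
$$|Q_I(A,\theta)|\ge8^h\delta_I. \tag{10}$$
Charge the episode to one such set.

Fix $A$, and let $I_1,\dots,I_T$ be the episodes charged to it, in order, with vectors $\theta_1,\dots,\theta_T$. In dimension $d=2^h$, define
$$x_s=\Big(\frac{\hat M_{I_s}(C)}{2^h\delta_{I_s}}\Big)_{C\subset A},\qquad y_s=\Big((-1)^{|C|}\frac{\theta_s^{A\setminus C}}{\bar\theta_s^A}\Big)_{C\subset A}.$$
By (5), $|\langle x_r,y_s\rangle|\le1$ for $r<s$. By (10), $|\langle x_s,y_s\rangle|\ge2d$.

Start a list with the $d$ coordinate vectors multiplied by $v^h$. Their inner products with every $y_s$ are also at most $1$ in absolute value. Append $x_1,x_2,\dots$ in turn, and track the largest absolute determinant of $d$ vectors from the list.

Expand $x_s$ in a maximizing basis of the preceding list. Pairing with $y_s$ shows that some coefficient has size at least $2$. Exchanging that basis vector for $x_s$ at least doubles the determinant. All listed vectors have norm at most $\sqrt n$, so Hadamard's inequality gives $2^Tv^{hd}\le n^{d/2}$. As $v^h\ge1/n$, we obtain $T\le3\cdot2^h\Lambda$. Summing over the at most $K^h$ sets $A$ completes the proof. ∎

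*Proof of Theorem 2.* Work on the event of Lemma 1, whose complement contributes at most $k$ to the regret. There are at most $\Lambda$ stages, and we bound $\sum_t(V(\mu)-g_t)$ in three parts.

- In a survey, $V(\mu)\le4kv$. The survey therefore contributes at most $40kL(16K/\gamma^2)^hu^{-j}$.
- In an episode, $V(\mu)\le V(\theta)$. The episode therefore contributes at most $ku|I|+b+k\le ku|I|+2b$.
- After the last stage, or if no stage is run, $V(\mu)\le4ku$.

By Lemma 5,
$$R(n)\le4kun+k+\Lambda kLu^{-j}\Big[40(16K/\gamma^2)^h+2(40k)^{2h}E\Big].$$
Both $\gamma^{-2}$ and $k^2w^{-2}$ are $O(j^4k^4)$, and $L=2h\Lambda$. For a large absolute constant $c_0$, the last term is therefore at most
$$ku^{-j}(c_0j^4k^4\Lambda^2K)^h=kun .$$
Since $un\ge1$, we conclude that $R(n)\le6kun$. ∎

### C. The Sensing Regime

*Proof of Theorem 5.* Give a strategy that has been played $T$ times the index equal to its average gain plus $\sqrt{k\Lambda/T}$, with index $+\infty$ if $T=0$. Play a strategy of largest index.

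The gains from $S^*$ dominate the i.i.d. variables $(\sum_{f\in S^*}X_t(f)-j)_+$, which have mean $V$. By the bounded differences inequality, with probability at least $1-1/n$ the index of $S^*$ never falls below $V$. On this event, a strategy played $T+1$ times in total earned at least $TV-\sqrt{kT\Lambda}$ in its first $T$ plays. Sum over strategies and use the Cauchy–Schwarz inequality. The last plays and the failure event add at most $k(N+1)$. ∎

## VII. Proofs of the Lower Bounds

In both proofs, $G$ is a uniformly random $k$-set of good channels.

### A. The Covert Regime

The jammer will hide the good channels by making all mixed moments of order at most $j$ equal to those of bad channels.

*Proof of Theorem 3.* Put
$$\eta=\frac{2j}k\le\frac12,\qquad p=\min\Big\{\frac12,\frac{Kn^{-1/h}}{1400j}\Big\},\qquad q=(1-\eta)p .$$
Channels in $G$ have mean $p$, and the others have mean $q$. Thus $V=(k-j)p=kq+jp$.

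*The jammer.* Let $m=|S\cap G|$, and call $S$ *light* if $m\le k/(4j)$, that is, if $m\eta\le1/2$. If $S$ is not light, the jammer attacks its $j$ best channels, so the expected gain is at most $V$. If $S$ is light, it draws $J\subset S\cap G$ with $|J|\le j$ according to
$$\pi(J)=\eta^{|J|}\sum_{i=0}^{j-|J|}\binom{m-|J|}{i}(-\eta)^i .$$
The terms of this alternating sum decrease in size, so $\pi\ge0$ and $\pi(\emptyset)\ge1-m\eta\ge1/2$. Möbius inversion gives
$$\sum_{J\supset C}\pi(J)=\eta^{|C|}\qquad\text{for }C\subset S\cap G,\ |C|\le j .$$
In particular, $\pi$ is a probability law and every observed channel has mean $q$. Each light slot therefore has conditional regret $jp$.

*Information in a light slot.* Let $P$ be the law of the observations on $S\cap G$, and let $P_0=\mathrm{Ber}(q)^{\otimes m}$. The other observations are independent $\mathrm{Ber}(q)$ variables. Keeping only the event $J=\emptyset$, we have pointwise
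$$\frac P{P_0}\ge\pi(\emptyset)\Big(\frac{1-p}{1-q}\Big)^m\ge\frac12(1-\eta)^m\ge\frac14 .$$
Hence
$$\mathrm{KL}(P_0\|P)\le\sum\frac{(P-P_0)^2}{P}\le4\sum\frac{(P-P_0)^2}{P_0}.$$

For $A\subset S\cap G$ with $|A|=a\ge1$,
$$\mathbb E_P\prod_{f\in A}(Y_f-q)=p^a\,\mathbb E_\pi\prod_{f\in A}\big(\eta-\mathbf 1\{f\in J\}\big)=(p\eta)^a\sum_{i=0}^j(-1)^i\binom ai .$$
The last sum vanishes for $a\le j$ and always has size at most $2^a$. Also $p^2/(q(1-q))\le4p$. Parseval's identity under $P_0$ now gives
$$\mathrm{KL}(P_0\|P)\le4\sum_{a\ge h}\binom ma(16p\eta^2)^a. \tag{11}$$

For a fixed $S$, averaging over $G$ gives $\mathbb E\binom ma\le(ek^2/(Ka))^a$. The average of the right side of (11) is therefore at most
$$4\sum_{a\ge h}\Big(\frac{174jp}{K}\Big)^a\le4\sum_{a\ge h}\Big(\frac{n^{-1/h}}8\Big)^a\le\frac1{8n}.$$

*Change of measure.* Let $\mathbb P_0$ be the law of the history when all observations are independent $\mathrm{Ber}(q)$. Let $\mathbb P'_G$ use the jammer above in light slots, and independent $\mathrm{Ber}(q)$ observations in the other slots. Under $\mathbb P_0$ the strategies are independent of $G$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P'_G)$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

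Let $a=\lfloor k/(4j)\rfloor+1$. By (2), a fixed $S$ fails to be light with probability at most
$$\mathbb E\binom ma\le\Big(\frac{11jk}K\Big)^{a}\le\frac1{4n}.$$
So the event that all $n$ slots are light has average probability at least $3/4$ under $\mathbb P_0$, and at least $1/2$ under $\mathbb P'_G$. The true process agrees with $\mathbb P'_G$ until a strategy that is not light is selected, so it gives this event the same probability. The average regret is therefore at least $jpn/2$, and some $G$ attains this bound. ∎

### B. The Sensing Regime

Let $W_i$ be the law of a uniform vector in $\{0,1\}^k$ after $i$ uniformly chosen ones are erased, or all its ones if there are fewer than $i$. The *odds* of a bit with mean $p$ are $p/(1-p)$.

**Lemma 6.** Let $0<\varepsilon\le1/(8k^3)$. Let $X$ consist of $k$ independent bits, of which $m\ge1$ are *bad*, with odds $(1-k\varepsilon)(1+\varepsilon)$, and the rest are *good*, with odds $1+\varepsilon$. There is a randomized rule that erases at most one of the ones of $X$ and whose output has law $W_1$.

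*Proof.* The density of $X$ with respect to the uniform law is a product of $k$ factors in $[1-k\varepsilon,1+k\varepsilon]$. It therefore lies in $[1-\zeta,1+\zeta]$, where $\zeta=1/(4k)$.

Call the set of vectors with $i$ ones *level* $i$. Let $p_i$ and $\beta_i$ be its masses under the law of $X$ and under the uniform law, and put
$$a_i=\sum_{l>i}(\beta_l-p_l)=\sum_{l\le i}(p_l-\beta_l).$$
We claim that $0\le a_i\le\beta_i/4$.

For $m=1$, the ratio $p_i/\beta_i$ is proportional to $(1+\varepsilon)^i(1-i\varepsilon)$, which decreases in $i$. Hence $a_i\ge0$. Making more bits bad stochastically lowers the number of ones, so $a_i\ge0$ for every $m\ge1$. By unimodality of $\beta$, one of the two sums defining $a_i$ has at most $k$ terms, all with $\beta_l\le\beta_i$. Thus $a_i\le k\zeta\beta_i=\beta_i/4$.

On each level $i\ge1$, split the law of $X$ into a uniform part of mass $a_i$ and a remainder. Leave the uniform part unchanged. The remainder is positive on the level, and its values differ by a factor of at most
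$$\frac{3/4+\zeta}{3/4-\zeta}\le1+\frac1k .$$
It is also invariant under permutations within the good bits and within the bad bits. We now move it to the uniform law on level $i-1$.

Let $Z$ count the bad ones under the normalized remainder, and let $Z'$ count them under the uniform law on level $i-1$. Then
$$\mathbb P(Z=s)\propto F(s)\binom ms\binom{k-m}{i-s},\qquad \mathbb P(Z'=s)\propto\binom ms\binom{k-m}{i-1-s},$$
where $F$ varies by a factor of at most $1+1/k$. Allowing the values $0$ and $\infty$ at the ends of the supports,
$$\frac{\mathbb P(Z=s)}{\mathbb P(Z'=s)}\propto F(s)\frac{k-m-i+s+1}{i-s},\qquad\frac{\mathbb P(Z=s+1)}{\mathbb P(Z'=s)}\propto F(s+1)\frac{m-s}{s+1}.$$
Each denominator on the right changes by a factor of at least $1+1/k$ per step. So the first ratio is nondecreasing in $s$ and the second is nonincreasing. It follows that $Z'\le Z\le Z'+1$ in stochastic order, and the quantile coupling realizes both inequalities almost surely.

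Given $Z$, sample $Z'$ from this coupling. Erase a uniformly chosen bad one if $Z'=Z-1$, and a uniformly chosen good one if $Z'=Z$. In the latter case a good one exists, since $Z'\le i-1$. The output has the same permutation invariance and has $Z'$ bad ones, so it is uniform on level $i-1$.

The resulting law is uniform on every level. Level $k$ has mass $a_k=0$. For $1\le i<k$, level $i$ has mass $a_i+p_{i+1}-a_{i+1}=\beta_{i+1}$. Level $0$ carries the rest. This is $W_1$. ∎

*Proof of Theorem 6.* Put
$$\varepsilon=\min\Big\{\frac1{8k^3},\ \frac12\sqrt{\frac N{kn}}\Big\}.$$
Make the channels in $G$ good and the others bad, in the sense of Lemma 6.

If $S\ne G$, the jammer applies Lemma 6 and then erases $j-1$ further uniformly chosen ones, as far as they exist. The observation then has law exactly $W_j$. If $S=G$, it erases $j$ uniformly chosen ones, as far as they exist, and the expected gain is $V$.

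A good channel has mean $p$ with $\varepsilon/5\le p-\frac12\le\varepsilon/4$. For $x\ge1/2$ and $k\ge2j$,
$$\frac d{dx}\mathbb E(\mathrm{Bin}(k,x)-j)_+=k\,\mathbb P(\mathrm{Bin}(k-1,x)\ge j)\ge\frac k2 .$$
So each play of a strategy $S\ne G$ has regret at least $k\varepsilon/10$.

Let $\mathbb P_G$ be the law of the history, and let $\mathbb P_0$ be its law when every strategy returns $W_j$. Let $T_G$ count the plays of $G$. The chain rule and data processing give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_G)\le k\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\|\mathrm{Ber}(p)\big)\,\mathbb E_0T_G\le\frac{k\varepsilon^2}4\,\mathbb E_0T_G .$$
The average of the right side over $G$ is $k\varepsilon^2n/(4N)\le1/16$. Since $N\ge3$, Pinsker's inequality bounds the average of $\mathbb E_GT_G/n$ by $1/N+1/\sqrt{32}<3/5$. Hence, for some $G$,
$$R(n)\ge\frac{kn\varepsilon}{25}=\min\Big\{\frac n{200k^2},\ \frac{\sqrt{kNn}}{50}\Big\}.\qquad∎$$

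## VIII. Conclusion

Information sharing among strategies survives a reactive jammer whose attacks are visible. It also survives a hidden jammer that does not see the channel states, but the best rate with polynomial dependence on $K$ slows to $n^{j/(j+1)}$. A hidden jammer that senses the channels defeats it with one erasure per slot. A detector that identifies jammed channels can therefore improve the exponent of the regret. It remains open to attain the covert rate in polynomial time, and to determine the covert minimax regret at horizons beyond (2).
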